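# Structural ergodicity and tracking in multi-loop antithetic integral control of unimolecular networks under sporadic parameter changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several antithetic integral controllers acting on one stochastic reaction network can wind each other up. We determine, for any number of controllers, the topologies that exclude this when rates and set-points change sporadically. The networks are unimolecular, their characteristic matrices are Hurwitz stable with a given sign pattern, and each actuated species has a path to its controlled species. Rates and set-points may jump within any compact family in which the set-points are attainable with positive inputs. We prove that every such family has a dwell time keeping all second-order moments bounded if and only if the graph of the sign pattern satisfies a parity condition on vertex-disjoint paths. An equivalent condition is given in terms of linear programs. The condition implies ergodicity and tracking at constant rates and attainable set-points, for all gains and any subset of the controllers. When it fails, arbitrarily infrequent changes of rates and set-points can make the integrated tracking error unbounded. The condition can be checked in polynomial time on acyclic graphs, and checking it is coNP-hard on general graphs.

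## 1. Introduction

Perfect adaptation is useful to a cell because its reaction rates are uncertain and change from time to time. The antithetic integral controller of Briat, Gupta and Khammash [2], later built in living cells [6], achieves adaptation in the presence of molecular noise. For a stable and output controllable unimolecular network, they showed that the closed loop is ergodic for all gains, given irreducibility and a large enough set-point.

Briat and Khammash [1] asked how much of this can be guaranteed without knowing the rates. They proved that all characteristic matrices with a given sign pattern and negative diagonal are stable and output controllable exactly when the graph of the pattern is acyclic and has a path from the input to the output. Extensions appear in [3, 4]. These results concern one controller and constant rates.

Regulating several species requires several controllers, which interact through the network. Deterministic two-output designs are studied in [7], and the failure caused by unattainable set-points is examined in [8]. A further difficulty arises even with attainable set-points. A controller that has accumulated sensing molecules is switched off until they are removed. Other controllers compensate in the meantime, and may cause a larger accumulation elsewhere.

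The objective of this paper is to classify the topologies on which this mechanism cannot sustain itself under sporadic changes of rates and set-points. The main result, Theorem 4.4, does so for unimolecular networks with any number of loops, assuming that each loop is output controllable on its own. It proves the equivalence of a property of the stochastic closed loop, a graph condition and a linear programming condition. Irreducibility is not assumed. The theorem also shows that tolerance of sporadic changes implies *integrity* in the sense of decentralized control [21]: every subset of the controllers works by itself at constant rates. On acyclic graphs, the setting of [1], the condition is decidable in polynomial time although it involves exponentially many families of paths.

The proofs use several known ideas. Lemma 3.1 is a stochastic counterpart of the boundedness mechanism found by Wafi, de Oliveira and Sontag [9] for one deterministic loop. The passage to a fluid model follows queueing theory [13]. That model is a Skorokhod problem, whose relation to recurrence is due to Dupuis and Williams [10]. Linear Lyapunov functions for it were given by Chen [11], and the three-dimensional case is treated in [12]. The matrices that appear form a subclass of Pang's hidden Minkowski matrices [14]. To our knowledge, the classification and its converse construction are new.

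**Outline.** Section 2 describes the model. Section 3 gives a stability test for compact families of parameters. Section 4 proves the classification and discusses its complexity. Section 5 contains an example.

**Notations.** Inequalities between vectors or matrices are componentwise, $|\cdot|$ is the maximum norm, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The vectors $e_i$ form the natural basis and $\mathbb 1$ is the vector of ones. For a square matrix $F$ and a nonempty index set $J$ with complement $S$, the Schur complement is
$$F^J:=F_{JJ}-F_{JS}F_{SS}^{-1}F_{SJ}.$$
The constant $C$ may change from line to line.

## 2. Preliminaries

### 2.1 Reaction networks

We consider mass-action networks with species $X_1,\dots,X_d$ in which each reaction has at most one reactant molecule. The mean obeys $\dot x=Ax+b_0$, where the *characteristic matrix* $A$ is Metzler and $b_0\ge0$.

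Fix a Metzler sign pattern $S_A$ with negative diagonal. Its graph $\mathcal G$ has an edge $v\to w$ when the $(w,v)$ entry is positive. Let $\mathcal H$ be the set of Hurwitz stable matrices with this pattern. If $\mathcal G$ is acyclic, every matrix with this pattern belongs to $\mathcal H$ [1, 5].

A *Z-matrix* has nonpositive off-diagonal entries, and a *P-matrix* has positive principal minors. We use the following standard facts [15, 16].

- A Z-matrix $F$ has a nonnegative inverse if and only if $Fz>0$ for some $z>0$. It is then called an *M-matrix*. This applies to $-A$ for $A\in\mathcal H$.
- M-matrices are P-matrices, and their principal submatrices and Schur complements are M-matrices.
- The inverse of a P-matrix is a P-matrix. For a P-matrix $F$ and any vector $f$, there is $\zeta\ge0$ with $F\zeta+f\ge0$ and $\zeta^T(F\zeta+f)=0$.

### 2.2 Antithetic integral control with several loops

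Let $\mathcal L=\{1,\dots,m\}$. Loop $i\in\mathcal L$ has an actuating species $V_i$, a sensing species $W_i$, and the reference, measurement, comparison and actuation reactions
$$\emptyset\xrightarrow{\mu_i}V_i,\qquad X_{\ell_i}\xrightarrow{\theta_i}X_{\ell_i}+W_i,\qquad V_i+W_i\xrightarrow{\eta_i}\emptyset,\qquad V_i\xrightarrow{k_i}V_i+X_{a_i}.$$
All four parameters are positive, and the set-point is $r_i=\mu_i/\theta_i$. The nodes $a_i$ are distinct, and so are the nodes $\ell_i$, but $a_i=\ell_j$ is allowed.

**Throughout, we assume that $\mathcal G$ has a path from $a_i$ to $\ell_i$ for each $i$.** Paths of length zero are allowed.

Let $B_a$ and $B_\ell$ have columns $e_{a_i}$ and $e_{\ell_i}$, and let $\Theta=\operatorname{diag}(\theta_i)$. Define
$$G=-B_\ell^TA^{-1}B_a,\qquad y_0=-B_\ell^TA^{-1}b_0,\qquad \Gamma=\Theta G,\qquad \beta=\mu-\Theta y_0 .$$
For $A\in\mathcal H$, the *gain matrix* $G$ is nonnegative and has a positive diagonal.

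**Definition 2.1.** An *operating point* consists of a unimolecular network with $A\in\mathcal H$ and a choice of controller parameters. It is *admissible* if $r=y_0+Gu^*$ for some $u^*>0$. A *compact family* of operating points has a common finite list of reactions and a compact set of rate vectors. Individual open-loop rates may vanish.

At an admissible point, $0<\beta=\Gamma u^*\le\mu$. Admissibility is necessary for ergodicity; see Remark 3.5.

**Definition 2.2.** A *switching signal with dwell time $\tau$* changes the operating point at stopping times that are at least $\tau$ apart. Each new point may depend on the past. The signal is *deterministic* if all times and points are fixed in advance.

Reactions that create molecules have at most linear propensities. The process is therefore nonexplosive and has finite moments on bounded time intervals.

### 2.3 Control objectives

The first three properties below are those of [1] and concern a fixed operating point. The fourth concerns a family $\mathcal P$.

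> **P1.** The law of the closed-loop network converges to a unique stationary distribution from every initial state.
>
> **P2.** $\mathbb E[X_{\ell_i}(t)]\to r_i$ for every loop $i$.
>
> **P3.** $\mathbb E[X(t)X(t)^T]$ is bounded and converges to its stationary value.
>
> **P4.** There is $\tau$ such that $\sup_t\mathbb E|(X,V,W)(t)|^2<\infty$ for every initial state and every switching signal in $\mathcal P$ with dwell time $\tau$.

For a deterministic signal, the *integrated tracking error* satisfies
$$\mathcal E_i(t):=\int_0^t\theta_i(s)\big(\mathbb E[X_{\ell_i}(s)]-r_i(s)\big)\,ds=\mathbb E[W_i(t)-V_i(t)]-W_i(0)+V_i(0).\tag{1}$$
In particular, it is bounded under P4.

## 3. Robust ergodicity of the closed-loop network

### 3.1 Preliminaries

Write $Y=(X,V)$ and $y=|Y(0)|$. The first lemma shows that only the sensing species can accumulate.

**Lemma 3.1.** For every compact family there are $C,\gamma>0$ such that, at any fixed operating point of the family and for all initial states and $t\ge0$,
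$$\Big\|\sup_{t\le s\le t+1}\big(|Y(s)|+|W(s)-W(t)|\big)\Big\|_8\le C(1+e^{-\gamma t}y).\tag{2}$$
Consequently, for $T\ge1$,
$$\Big\|\sup_{t\le s\le t+T}|Y(s)|\Big\|_8\le C(T^{1/8}+e^{-\gamma t}y),\qquad \Big\|\sup_{s\le T}|W(s)-W(0)|\Big\|_8\le C(T+y).\tag{3}$$

*Proof.* Suppose $V_i(0)=n\ge2$ and put $n'=\lfloor n/2\rfloor$. Until the $n'$-th comparison in loop $i$, we have $V_i\ge n'\ge1$. Up to that time, construct the process from independent clocks attached to individual molecules. Split the actuation of loop $i$ into $n'$ Poisson streams of rate $k_i$ and a remainder. Split the removal rate $\eta_iV_i$ of each molecule of $W_i$ into a private clock of rate $\eta_i$ and a remainder.

Call a stream *successful* if its clocks, and those of its descendants, prescribe the following by time 1: a descendant triggers a measurement in loop $i$, and the private clock of the resulting molecule of $W_i$ rings. Different streams use different clocks, so these events are independent. By the path assumption and compactness, their common probability is at least some $p_0>0$.

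If fewer than $n'$ comparisons occur by time 1, each successful stream accounts for a different one. Thus, in all cases, the number of comparisons is at least the number of successful streams. That number is binomial, with deviations of order $\sqrt n$ in $L^8$. The number of reference reactions is Poisson. Hence
$$\|V_i(1)\|_8\le n-p_0n'+C\sqrt n+C\le(1-p_0/4)n+C.$$
The last bound also holds for $n<2$. The Markov property and the Poisson bound on increases of $V_i$ now give $\|V(t)\|_8\le C(1+e^{-\gamma t}y)$.

Next let $f(x)=-\mathbb 1^TA^{-1}x$, which is uniformly comparable to $|x|$. The generator $\mathbb A$ satisfies
$$\mathbb Af^8\le8f^7\big(-\mathbb 1^Tx+C(1+|v|)\big)+C(1+f)^6(1+f+|v|)\le-\gamma'f^8+C(1+|v|)^8$$
for some $\gamma'>0$. Gronwall's lemma gives $\|Y(t)\|_8\le C(1+e^{-\gamma t}y)$, after decreasing $\gamma$.

The reactions other than comparisons have total intensity at most $C(1+|Y|)$. By the Burkholder–Davis–Gundy inequality, their number in $[t,t+1]$ obeys the same $L^8$ bound. The number of comparisons is at most that number plus $\mathbb 1^TV(t)$. This proves (2). Summing eighth powers, and then norms, over unit intervals gives the two bounds in (3). ∎

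We now describe the motion of $W$ on large scales.

**Definition 3.2.** Let $\Gamma\ge0$ have a positive diagonal, and let $\beta\ge0$ and $\delta\ge0$. A *$\delta$-path* for $(\Gamma,\beta)$ is a function
$$q(t)=q(0)+\Gamma U(t)-\beta t,\qquad 0\le t\le1,$$
where $q(0)\ge0$, $U$ is continuous and nondecreasing with $U(0)=0$, and
$$q_i\ge-\delta,\qquad \int_0^1\mathbf 1_{\{q_i>\delta\}}\,dU_i\le\delta\qquad(i\in\mathcal L).$$
A *fluid path* is a $0$-path.

Fluid paths need not be determined by their initial values, and we never use uniqueness.

**Lemma 3.3.** Let $(\Gamma,\beta)$ range over a compact set of such data.

(i) Every $\delta$-path satisfies $\Gamma_{ii}(U_i(t)-U_i(s))\le\beta_i(t-s)+(2+\Gamma_{ii})\delta$ for $s\le t$. In particular, fluid paths are uniformly Lipschitz.

(ii) A sequence of $\delta_n$-paths with $\delta_n\to0$ and bounded initial values has a subsequence along which the data converge and $(q,U)$ converges uniformly to a fluid path for the limiting data.

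(iii) For each $\varepsilon>0$ there is $\delta>0$ such that every $\delta$-path is uniformly within $\varepsilon$ of a fluid path with data in the set.

*Proof.* For (i), there is nothing to prove if $q_i>\delta$ on $[s,t]$. Otherwise let $t'$ be the last time in $[s,t]$ with $q_i\le\delta$. Then $U_i(t)-U_i(t')\le\delta$. Since $\Gamma\ge0$,
$$\Gamma_{ii}(U_i(t')-U_i(s))\le q_i(t')-q_i(s)+\beta_i(t'-s)\le2\delta+\beta_i(t-s).$$

For (ii), use (i) and the Arzelà–Ascoli theorem. The limit has $q\ge0$. On a closed interval where the limiting $q_i$ is positive, the approximating coordinates eventually exceed $\delta_n$, so the limiting $U_i$ is constant there.

For bounded initial values, (iii) follows from (ii) by contradiction. A coordinate starting above $2+\sup|\beta|$ stays above 2. Its initial value can be lowered to $2+\sup|\beta|$ and restored afterwards, which reduces the general case to the bounded one. ∎

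Consider an interior time at which a fluid path and its $U$ are differentiable. Put $J=\{i:q_i>0\}$ and $S=\mathcal L\setminus J$. Then
$$\dot U_J=0,\qquad \dot q_S=0.\tag{4}$$
If $\beta=\Gamma u^*$, $J\neq\emptyset$ and $\Gamma_{SS}$ is invertible, eliminating $\dot U_S$ gives
$$\dot q_J=-\Gamma^Ju^*_J.\tag{5}$$

**Lemma 3.4.** Consider a compact family of admissible points and let $\varepsilon>0$. There is $C$ with the following property, at any fixed point of the family and for all initial states and $T\ge1$. Outside an event of probability at most $C(T+y^2)/T^2$, the function $t\mapsto W(Tt)/T$ is uniformly within $\varepsilon$ of a fluid path of some point of the family.

*Proof.* Put $u_i=k_iV_i$ and $Q=W-V-\Theta B_\ell^TA^{-1}X$. Applying the generator gives
$$Q(t)=Q(0)+\Gamma\int_0^tu(s)\,ds-\beta t+M(t),\tag{6}$$
where $M$ is a martingale. Comparisons leave $Q$ unchanged, so the predictable quadratic variation of $M$ grows at rate at most $C(1+|Y|)$.

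Set $U(t)=T^{-1}\int_0^{Tt}u$ and $q(t)=W(0)/T+\Gamma U(t)-\beta t$. Lemma 3.1 and Doob's inequality give
$$\mathbb E\sup_{t\le1}|W(Tt)-Tq(t)|^2\le C(T+y^2).$$
The balance equation for $V_i$ gives
$$\mathbb E\int_0^Tu_iW_i\le \frac{k_i}{\eta_i}\big(V_i(0)+\mu_iT\big)\le C(T+y^2).$$
Fix $\delta>0$. Outside an event of the stated probability, the supremum above is at most $\delta T/2$ and each integral is at most $\delta^2T^2/2$. Then $q_i(t)>\delta$ implies $W_i(Tt)>\delta T/2$, so $q$ is a $\delta$-path. For small $\delta$, Lemma 3.3(iii) gives the result. ∎

**Remark 3.5.** Under P1, Lemma 3.1 shows that $Y$ has finite stationary second moments. Divide (6) by $t$ in the stationary regime and apply the ergodic theorem. This gives $r=y_0+G\,\mathbb E[u]$, and $\mathbb E[u]>0$ because reference reactions can always fire. So P1 implies admissibility.

### 3.2 Main result

**Theorem 3.6.** Let $\mathcal P$ be a compact family of admissible points whose gain matrices have nonzero principal minors. Suppose that some $\lambda>0$ satisfies
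$$\lambda_J^T\Gamma^Ju_J^*\ge1\quad\text{for all nonempty }J\subseteq\mathcal L\text{ and all points of }\mathcal P.\tag{7}$$
Then $\mathcal P$ has property P4, and each of its points has properties P1–P3.

*Proof.* By (4), (5) and (7), every fluid path satisfies $\lambda^T\dot q\le-1$ at almost every time with $q\ne0$.

*Drift over one window.* Take the dwell time to be $T\ge2$, to be fixed below. A window $[0,T]$ has at most one change in its interior. Let $\varsigma$ be its time, or $T$ if there is none. Before and after $\varsigma$, the process is an initial segment of a process with constant rates. Apply Lemma 3.1 to both segments, distinguishing $\varsigma\le T/2$ from $\varsigma>T/2$ for the first bound below. We obtain
$$\|Y(T)\|_8\le C(T^{1/8}+e^{-\gamma T/2}y),\qquad \Big\|\sup_{t\le T}\big(|Y(t)|+|W(t)-W(0)|\big)\Big\|_8\le C(T+y).\tag{8}$$

Since $\mathbb E|Y(\varsigma)|^2\le C(T+y^2)$, the approximation of Lemma 3.4 holds on both segments outside an event of probability at most $C(T+y^2)/T^2$.

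Let $\bar\mu$ bound all reference rates, and suppose that $|W(0)|\ge(\bar\mu+1)T$. Fluid coordinates decrease at rate at most $\bar\mu$. For small $\varepsilon$, neither approximating path therefore vanishes during the window, and $\lambda^T(W(T)-W(0))\le-T/2$. On the exceptional event, use (8) and the Cauchy–Schwarz inequality. The square root of its probability is at most $\min\{1,C(\sqrt T+y)/T\}$, so
$$\mathbb E\,\lambda^T(W(T)-W(0))\le-T/2+C(\sqrt T+y).$$
For arbitrary $W(0)$, this expectation is at most $C(T+y)$.

For large $T$, (8) gives $\|Y(T)\|_8\le y/2+CT^{1/8}$. Let $\Psi=\lambda^TW+K|Y|$, where $K$ is large and independent of $T$. The mean increment of $\Psi$ is at most $-T/2+C\sqrt T-y$ when $|W(0)|\ge(\bar\mu+1)T$, and at most $CT-y$ in all cases. Fix $T$ so large that this mean increment is at most $-1$ outside a finite set of states.

*Moment bound.* We use a last-exit argument, as in [22]. Put $\Psi_n=\Psi(nT)$ and $\Delta_n=\Psi_{n+1}-\Psi_n$, and let $\mathcal F_n$ be the past at time $nT$. Iterating (8) shows that $Y(nT)$ and $\Delta_n$ are bounded in $L^8$. Choose $\psi\ge\Psi_0$ such that $\mathbb E[\Delta_n\mid\mathcal F_n]\le-1$ whenever $\Psi_n>\psi$.

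Suppose that $\Psi_n>\psi+x$ with $x\ge1$. If $n-g$ is the last earlier index at which $\Psi\le\psi$, then
$$\Delta_{n-g}+\sum_{l=n-g+1}^{n-1}\big(\Delta_l-\mathbb E[\Delta_l\mid\mathcal F_l]\big)>x+g-1.$$
For each fixed $g$, Burkholder's inequality bounds the left side by $C\sqrt g$ in $L^8$. Hence
$$\mathbb P(\Psi_n>\psi+x)\le C\sum_{g\ge1}\frac{g^4}{(x+g-1)^8}\le Cx^{-3}.$$
Thus $\sup_n\mathbb E\Psi_n^2<\infty$, and (8) covers the intermediate times. This proves P4.

*Constant rates.* The zero state is accessible from every state. Indeed, $V_i$ and $W_i$ can be made equal by reference reactions if $V_i<W_i$. If $V_i>W_i$, use an actuation, reactions along a path to $\ell_i$, and measurements. Comparisons then remove both species. Finally, the open-loop molecules can die out because $A$ is Hurwitz stable.

There is therefore exactly one closed communicating class, and all other states are transient. The moment bound gives tightness from every initial state, so this class is positive recurrent and is reached almost surely. This proves P1. Lemma 3.1 gives uniform integrability, which proves P3 and the convergence of the means. Since (1) is bounded, their limits satisfy P2. ∎

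## 4. Structural ergodicity of the closed-loop network

### 4.1 Preliminaries

**Definition 4.1.** Let $I,I'\subseteq\mathcal L$ have equal sizes. A *linkage* from $I$ to $I'$ consists of a bijection $\pi:I\to I'$ and vertex-disjoint paths in $\mathcal G$ from $a_h$ to $\ell_{\pi(h)}$, for $h\in I$.

Suppose that $I=S\cup\{j\}$ and $I'=S\cup\{i\}$, where $i,j\notin S$ and $i=j$ is allowed. Identifying $i$ with $j$ turns $\pi$ into a permutation. The linkage is *even* or *odd* according to the parity of this permutation. A linkage from $\mathcal L$ to $\mathcal L$ is *full*, and a full linkage is *straight* if $\pi$ is the identity.

The following lemma is a form of the classical expansion of minors over disjoint paths; see [17].

**Lemma 4.2.** Let $G[Si,Sj]$ be the submatrix with rows $(S,i)$ and columns $(S,j)$.

(i) For $A\in\mathcal H$, its determinant is a sum with one nonzero term for each linkage from $S\cup\{j\}$ to $S\cup\{i\}$. The term is positive exactly when the linkage is even.

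(ii) For each such linkage, a suitable $A\in\mathcal H$ makes $G[Si,Sj]$ arbitrarily close to the corresponding permutation matrix.

*Proof.* Let $B_a'$ and $B_\ell'$ consist of the selected columns. Then
$$\det\begin{bmatrix}-A&-B_a'\\ B_\ell'^T&0\end{bmatrix}=\det(-A)\det G[Si,Sj].$$
Expand the left side over permutations. The cycles through the border indices specify a linkage. A cycle through $n$ border indices and $n'$ network nodes has permutation sign $(-1)^{n+n'-1}$ and contains $n'$ negative entries. Its total sign is $(-1)^{n-1}$, so these cycles together contribute the sign of $\pi$. Summing over the permutations of the unused nodes gives a principal minor of $-A$, which is positive. This proves (i).

For (ii), give $A$ the diagonal entries $-1$, weight 1 on the edges of the linkage, and weight $\varepsilon$ on the other edges. At $\varepsilon=0$, the matrix is Hurwitz stable and $G[Si,Sj]$ is the permutation matrix. The claim follows by continuity. ∎

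**Lemma 4.3.** Let $G\ge0$ have a positive diagonal. The following statements are equivalent:

(i) $G$ is a P-matrix and, for each nonempty $J$, the row of $G^J$ indexed by $\min J$ is nonnegative.

(ii) There is a Z-matrix $\Xi$ such that $\Upsilon=G\Xi$ is a lower triangular Z-matrix with unit diagonal.

Moreover, when they hold, each nonempty $I\subseteq\mathcal L$ has a vector $\lambda\in\mathbb R^I_{>0}$ with $\lambda_J^T(G_{II})^J>0$ for all nonempty $J\subseteq I$.

*Proof.* Assume (ii). Then $\Upsilon^{-1}\ge0$ and $\Xi^{-1}=\Upsilon^{-1}G\ge0$, so $\Xi$ is an M-matrix. The vector $z^*=\Xi^{-1}\mathbb 1$ is positive, and so are $\Xi z^*$ and $\Upsilon z^*=G\mathbb 1$.

Let $F_J$ have the rows of $\Xi$ on $J$ and the rows of $\Upsilon$ on its complement $S$. This is a Z-matrix with $F_Jz^*>0$, hence an M-matrix. It follows that $\det G_{SS}=\det(F_J\Xi^{-1})>0$.

For $j\in J$, put $z=F_J^{-1}e_j\ge0$. The vector $x=\Xi z$ satisfies $x_J=e_j$ and $(Gx)_S=0$. Therefore
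$$(\Upsilon z)_S=0,\qquad (\Upsilon z)_J=G^Je_j.\tag{9}$$
If $i=\min J$, triangularity gives $z_1=\dots=z_{i-1}=0$, and then $G^J_{ij}=z_i\ge0$. This proves (i).

Assume (i). Put $\hat G=G^{-1}$, fix $j$, and let $D=\{j+1,\dots,m\}$. Choose $\zeta\ge0$ such that $\omega=\hat G_{DD}\zeta-\hat G_{Dj}\ge0$ and $\zeta^T\omega=0$. Extend $\zeta$ by zeros, and set $w=e_j-\zeta$ and $x=\hat Gw$. Then $x_D=-\omega\le0$, and $x$ vanishes on the support of $\zeta$.

If $J$ contains the support of $w$, then $w_J=G^Jx_J$, because $(G^J)^{-1}=\hat G_{JJ}$. Taking $J$ to be this support gives $1=G^J_{jj}x_j$, so $x_j>0$. Adding an index $h<j$ to the support gives
$$0=G^J_{hh}x_h+G^J_{hj}x_j,\qquad h=\min J,$$
so $x_h\le0$. Thus $x$ and $w$ can serve as the $j$-th columns of $\Xi$ and $\Upsilon$. This proves (ii).

For the last assertion, let $O=\mathcal L\setminus I$ and
$$\Xi'=\Xi_{II}-\Xi_{IO}\Xi_{OO}^{-1}\Xi_{OI},\qquad \Upsilon'=\Upsilon_{II}-\Upsilon_{IO}\Xi_{OO}^{-1}\Xi_{OI}.$$
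Then $\Xi'$ is an M-matrix, $\Upsilon'$ is a Z-matrix, and $G_{II}\Xi'=\Upsilon'$. The argument from $z^*$ to (9) applies to this pair. It also shows that $\Upsilon'$ is an M-matrix. With $\lambda^T=\mathbb 1^T\Upsilon'^{-1}>0$, equation (9) gives $\lambda_J^T(G_{II})^Je_j=\mathbb 1^Tz>0$. ∎

### 4.2 Main result

**Theorem 4.4.** Let $S_A$ be a Metzler sign pattern with negative diagonal, equipped with $m$ loops, and assume that $\mathcal G$ has a path from $a_i$ to $\ell_i$ for each $i$. The following statements are equivalent:

(a) For every finite family of admissible points there is $\tau$ such that the integrated tracking error is bounded, for every initial state and every deterministic signal in the family with dwell time $\tau$.

(b) Every compact family of admissible points has property P4.

(c) The graph has a straight linkage, and the loops can be numbered so that there is no odd linkage from $S\cup\{j\}$ to $S\cup\{i\}$ with
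$$\{1,\dots,i-1\}\subseteq S,\qquad i,j\notin S.\tag{10}$$

(d) The loops can be numbered so that, for every $A\in\mathcal H$, the following linear program is feasible:
$$\begin{array}{rl}\text{Find}&\Xi\in\mathbb R^{m\times m}\\ \text{s.t.}&\Xi_{ij}\le0\ \ (i\ne j),\qquad (G\Xi)_{ii}=1,\\ &(G\Xi)_{ij}=0\ \ (i<j),\qquad (G\Xi)_{ij}\le0\ \ (i>j).\end{array}\tag{11}$$

When these statements hold, P1–P3 hold at every admissible point. The same is true when only a subset of the controllers is present, with admissibility defined for that subset.

When they fail, for any prescribed $\theta,\eta,k$ there is a finite family of admissible points with the following property. For every $\tau$, some deterministic signal with dwell time $\tau$ and some initial state give
$$\limsup_{t\to\infty}|\mathcal E(t)|/\sqrt t>0.\tag{12}$$
If no path joins two distinct controlled species, $\mu$ can be prescribed too, so that only open-loop rates change.

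*Proof, except for the converse construction.* We show (c)⇒(d)⇒(b)⇒(a).

Assume (c). We first show that every linkage from a set $I$ to itself is even. If $1\in I$, this is (10) with $i=j=1$. Suppose that $1\notin I$ and that an odd linkage exists. Discard its fixed points, which does not change its parity. Let $P$ be a path from $a_1$ to $\ell_1$.

If $P$ avoids the linkage, adding it gives an odd linkage on a set containing 1, which is excluded. Otherwise, let the last vertex of $P$ on the linkage belong to the path starting at $a_s$. Follow that path to this vertex, and then follow $P$ to $\ell_1$. The resulting path is disjoint from the linkage path from $a_j$ to $\ell_s$, where $j=\pi^{-1}(s)\ne s$. These two paths form an odd linkage from $\{s,j\}$ to $\{s,1\}$, again contradicting (c).

The straight linkage supplies at least one linkage from each $I$ to itself. By Lemma 4.2, every gain matrix is therefore a P-matrix. For $S=\mathcal L\setminus J$, $i=\min J$ and $j\in J$, condition (10) holds, and
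$$G^J_{ij}=\frac{\det G[Si,Sj]}{\det G_{SS}}\ge0.\tag{13}$$
Lemma 4.3 gives (d).

Assume (d), and consider a compact family of admissible points. By Lemma 4.3, the first entry of $\Gamma^Ju^*_J$ is positive. By continuity, it is bounded away from zero on the family, and the other entries are bounded. Choosing $\lambda_m,\lambda_{m-1},\dots,\lambda_1$ successively large enough gives (7). Theorem 3.6 proves (b) and P1–P3.

For a subset $I$ of the controllers at a fixed admissible point, take $\lambda$ from the last assertion of Lemma 4.3. A large multiple of $\Theta_{II}^{-1}\lambda$ satisfies (7), so P1–P3 hold again.

Finally, (b) implies (a) by (1). It remains to prove that the failure of (c) yields (12), which also gives (a)⇒(c). This is done next.

### 4.3 The converse construction

Prescribe $\theta,\eta,k$. Let $G$ be the gain matrix of some $A\in\mathcal H$, let $u^*>0$, and let $\Sigma$ be positive diagonal. Choose a positive diagonal $\Lambda$ with $\theta_i\Lambda_{\ell_i\ell_i}=\Sigma_{ii}$. Realize $\Lambda A\Lambda^{-1}\in\mathcal H$ by degradation and catalytic reactions, and take $b_0=0$ and $\mu=\Sigma Gu^*$.

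This point is admissible. Its matrix $\Gamma$ equals $\Sigma G$ up to a positive scaling of the columns. Its fluid paths are therefore the functions $\Sigma q$, where $q$ is a fluid path for $(G,Gu^*)$. We write $p(G,u^*,j,\sigma)$ for this point when $\Sigma_{jj}=\sigma$ and the other diagonal entries are 1. A small $\sigma$ makes a stock of $W_j$ last a long time.

A *schedule* $\mathsf s$ is a finite sequence of such points with positive durations, and $N\mathsf s$ denotes the schedule with durations multiplied by $N$. Given $H\ge1$, let $\mathcal K(j,N)$ be the set of states with
$$W_j\ge N,\qquad |W|\le HN,\qquad |Y|\le\sqrt N.$$

Call a nonempty $R\subseteq\mathcal L$ *amplifying* if, for some $H$, each $j\in R$ has a finite list of triples $(\mathsf s_b,j_b,\kappa_b)$, with $j_b\in R$ and $\kappa_b>0$, such that
$$\sum_b\kappa_b^{-1/2}\le\frac12\le\sum_b\mathbb P\big(N\mathsf s_b\text{ ends in }\mathcal K(j_b,\kappa_bN)\big)\tag{14}$$
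for all large $N$ and all initial states in $\mathcal K(j,N)$. Several triples are needed because we may not know which coordinate will grow, or when.

**Lemma 4.5.** If an amplifying set exists, the finite family of points used in its schedules has property (12).

*Proof.* Start in $\mathcal K(j_0,N_0)$ with $j_0\in R$ and $N_0$ large. Suppose that the signal has been defined up to $t_n$, and that the state then lies in $\mathcal K(j_n,N_n)$ with probability at least $(N_0/N_n)^{1/2}$.

Average (14) over the conditional law on this event. Some $b$ has conditional success probability at least $\kappa_b^{-1/2}$. Append $N_n\mathsf s_b$ to the signal, and put $j_{n+1}=j_b$ and $N_{n+1}=\kappa_bN_n$. This choice is deterministic and preserves the induction hypothesis.

Thus $\mathbb E|W(t_n)|\ge\sqrt{N_0N_n}$. Since every $\kappa_b\ge4$, we also have $t_n\le CN_n$. For large $N_0$, all durations exceed $\tau$, and Lemma 3.1 keeps $\mathbb E|Y(t_n)|$ bounded. Now use (1). ∎

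Below, we apply Lemmas 3.1 and 3.4 to finitely many stages with durations proportional to $N$. With probability tending to 1, uniformly over $\mathcal K(j,N)$, the approximation errors are smaller than any prescribed multiple of $N$, and $|Y|\le\sqrt N$ at the end of each stage. We work on this event.

**Lemma 4.6.** If some full linkage is not straight, an amplifying set exists.

*Proof.* Let $\pi$ be its permutation and $R=\{h:\pi(h)\ne h\}$. By Lemma 4.2, choose $G$ entrywise within a small $\varepsilon$ of the permutation matrix. Then $G_{\pi(h)h}\in[1/2,3/2]$ and $(G\mathbb 1)_h\in[1/2,2]$.

Take $H=2$. For $j\in R$, run $p(G,\mathbb 1,j,1/40)$ for the time $T=10N$. The approximating path $\Sigma q$ has $q_j(0)\ge3$ and $q_h(0)\le1/4$ for $h\ne j$. Thus $q_j$ stays positive and $U_j\equiv0$. With $\bar U=|U(1)|$, the row $\pi(j)$ gives
$$0\le q_{\pi(j)}(1)\le\tfrac14+m\varepsilon\bar U-\tfrac12,\qquad\text{so}\qquad \bar U\ge\frac1{4m\varepsilon}.$$

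For $h\notin R$, Lemma 3.3(i) gives $U_h(1)\le4$, and hence $q_h(1)\le6+m\varepsilon\bar U\le25m\varepsilon\bar U$. For small $\varepsilon$, the maximum $\bar U$ is attained at some $h\in R$, and
$$(\Sigma q)_{\pi(h)}(1)\ge(\bar U/2-2)/40\ge\bar U/160.$$
So the largest coordinate of $W(T)$ has its index in $R$ and is at least $\kappa N$, where $\kappa=1/(80m\varepsilon)$. By the Lipschitz bound, it is at most a constant times $N$.

The final state therefore belongs to one of finitely many sets $\mathcal K(i,2^n\kappa N)$ with $i\in R$ and $n\ge0$. The corresponding left side of (14) is at most $4m\kappa^{-1/2}$, which is below $1/2$ for small $\varepsilon$. ∎

Say that $j\in R$ is *removable from $R$ for $G$* if there is a vector $x$ with
$$x_h\le0\ (h\ne j),\qquad (Gx)_j=1,\qquad (Gx)_h=0\ (h\in R\setminus\{j\}),\qquad (Gx)_h\le0\ (h\notin R).\tag{15}$$
For $R=\{1,\dots,j\}$, these are the constraints of (11) on the $j$-th column. The next lemma says that a stock in a nonremovable loop either grows or passes to another loop of $R$.

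**Lemma 4.7.** Suppose that $G$ has nonzero principal minors and that $j$ is not removable from $R$ for $G$. There is $\delta>0$ such that the following holds for each $\alpha>0$ and all sufficiently small $c>0$. Put $u^*=e_j+c\mathbb 1$. Every fluid path for $(G,Gu^*)$ with $q_j(0)\ge\alpha$ and $q_h(0)\le c$ for $h\ne j$ has a time at which
$$q_j\ge\delta\qquad\text{or}\qquad q_h\ge2c\ \text{ for some }h\in R\setminus\{j\}.\tag{16}$$

*Proof.* For some $\delta>0$, no fluid path for $(G,Ge_j)$ satisfies
$$q_h(0)=0\ (h\ne j),\qquad q_{R\setminus\{j\}}\equiv0,\qquad q_j\le\delta,\qquad U_j\equiv0.\tag{17}$$
Otherwise Lemma 3.3(ii) gives a fluid path with $q_R\equiv0$ and $U_j\equiv0$. At a time where (4) holds, the zero set $S$ contains $R$. The vector $v=\dot U-e_j$ is then supported on $S$ and satisfies $G_{SS}v_S=0$. This is impossible because $v_j=-1$.

Fix this $\delta$. Suppose that (16) fails for some $\alpha$ along a sequence $c\to0$. A limit is a fluid path for $(G,Ge_j)$ with $q(0)=\xi e_j$ for some $\xi\ge\alpha$, with $q_{R\setminus\{j\}}\equiv0$, and with $q_j\le\delta$.

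If $q_j(t)=\xi/2$ at some time $t$, then $x=(2/\xi)(te_j-U(t))$ satisfies (15), since $Gx=(2/\xi)(q(0)-q(t))$. This is excluded. Hence $q_j$ stays positive and $U_j\equiv0$, so the path satisfies (17), a contradiction. ∎

**Lemma 4.8.** Suppose that a straight linkage exists. Let $R\neq\emptyset$, and suppose that each $j\in R$ is nonremovable from $R$ for some gain matrix $G^{(j)}$ with nonzero principal minors. Then $R$ is amplifying.

*Proof.* Choose $\delta$ valid in Lemma 4.7 for all $j\in R$. Let $C_0\ge1$ be a Lipschitz constant for the fluid paths of $(G^{(j)},G^{(j)}u^*)$ with $0\le u^*\le2\cdot\mathbb 1$. Choose the remaining constants in this order.

1. Put $n_1=\lceil2C_0/\delta\rceil$. Choose $\alpha$ so that $\kappa_1=\delta/(8\alpha)$ satisfies $n_1\kappa_1^{-1/2}\le1/4$.
2. Choose $c\le1$ valid in Lemma 4.7 for all $j\in R$. Put $n_2=\lceil C_0/c\rceil$ and $H=\max\{4C_0/c,\,24C_0/\delta\}$.
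3. Choose $\sigma\le1$ so that $2\alpha\sigma H\le c/2$ and $\kappa_2=c/(4\alpha\sigma)$ satisfies $mn_2\kappa_2^{-1/2}\le1/4$.

From $\mathcal K(j,N)$, run $p(G^{(j)},e_j+c\mathbb 1,j,\sigma)$ up to $T=N/(2\alpha\sigma)$. In the approximation $\Sigma q$, the path $q$ meets the hypotheses of Lemma 4.7. Throughout the run,
$$|W|\le2C_0T,\qquad W_j\le HN+2\sigma C_0T.\tag{18}$$

*The stock passes to another loop.* In the second case of (16), we have $q_h(t)\ge c$ at one of the times $t\in\{1/n_2,\dots,1\}$. Hence $W_h(Tt)\ge cT/2=\kappa_2N$. By (18) and the choice of $H$, the state lies in $\mathcal K(h,\kappa_2N)$. Stopping at these times gives at most $mn_2$ triples with factor $\kappa_2$.

*The stock grows.* In the first case of (16), we have $q_j(t)\ge\delta/2$ at one of the times $t\in\{1/n_1,\dots,1\}$. Hence $W_j(Tt)\ge\sigma\delta T/3$. The other coordinates may be much larger, so we drain them.

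The straight linkage and Lemma 4.2 give a gain matrix $G_0$ so close to the identity that all entries of every $G_0^J\mathbb 1$ lie in $[1/2,2]$. By (5), each positive coordinate of a fluid path for $(G_0,G_0\mathbb 1)$ decreases at a rate in this interval.

At time $Tt$, switch to $p(G_0,\mathbb 1,j,\sigma')$ for the duration $5C_0T$, where $\sigma'=\sigma\delta/(240C_0)$. By (18), all fluid coordinates other than $j$ reach zero. Coordinate $j$ does not increase, and loses at most $\sigma\delta T/24$ in the original units. Allowing for approximation errors, the final state satisfies
$$W_j\ge\frac{\sigma\delta T}4=\kappa_1N,\qquad |W|\le HN+3\sigma C_0T=\Big(\frac H{\kappa_1}+\frac{12C_0}\delta\Big)\kappa_1N\le H\kappa_1N.$$
It lies in $\mathcal K(j,\kappa_1N)$. This gives $n_1$ triples with factor $\kappa_1$.

One of the two cases always occurs, so the sum of the success probabilities is at least $1-o(1)$. The choices of $\alpha$ and $\sigma$ give the other inequality in (14). ∎

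*End of the proof of Theorem 4.4.* Assume that (c) fails.

Suppose first that there is no full linkage. By Lemma 4.2, every gain matrix is singular. Fix any point $p(G,\mathbb 1,1,1)$ and choose $\lambda\ne0$ with $\lambda^T\Gamma=0$. Then $\lambda^T\beta=0$, and (6) shows that $Z(t)=\lambda^T(Q(t)-Q(0))$ is a martingale. The reference reactions alone give $\mathbb EZ(t)^2\ge t\sum_i\lambda_i^2\mu_i$. At integer times, Lemma 3.1 and Burkholder's inequality give $\|Z(t)\|_4\le C\sqrt t$. By Hölder's inequality,
$$\mathbb E|Z(t)|\ge\|Z(t)\|_2^3/\|Z(t)\|_4^2\ge\sqrt t/C.$$
Since $Y$ has bounded moments, (12) holds for the constant signal.

If some full linkage is not straight, apply Lemmas 4.6 and 4.5.

In the remaining case, a straight linkage exists. Each principal minor of $G$ is then a rational function of the entries of $A$ that is not identically zero. All these minors are thus nonzero on a dense subset $\mathcal H'$ of $\mathcal H$.

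Suppose that no set $R$ meets the hypothesis of Lemma 4.8. Then each nonempty $R$ has an element that is removable from $R$ for all $A\in\mathcal H'$. Starting with $\mathcal L$, remove such elements one by one and number them $m,m-1,\dots,1$. The vectors in (15) solve (11) for every $A\in\mathcal H'$. By Lemma 4.3 and the identity in (13), we have $\det G[Si,Sj]\ge0$ whenever (10) holds. This extends to $\mathcal H$ by continuity, so Lemma 4.2(ii) excludes all odd linkages satisfying (10). Thus (c) holds, a contradiction. Lemmas 4.8 and 4.5 therefore give (12).

Finally, suppose that no path joins two distinct controlled species, and prescribe $\mu$. Multiply every $u^*$ in the finite family by a common small factor, so that $\beta<\mu$, and divide all durations by that factor. The fluid approximations of $W$ at corresponding times are unchanged. The matrix $-B_\ell^TA^{-1}B_\ell$ is positive diagonal, so inflows of the controlled species can be chosen to give $\Theta y_0=\mu-\beta$. The same construction then works with the prescribed $\mu$. ∎

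**Remark 4.9.** For $m=1$, condition (c) is the path condition. Requiring in addition that all matrices with the sign pattern be Hurwitz stable gives the criterion of [1]. For $m=2$, condition (c) says that disjoint paths $a_1\to\ell_1$, $a_2\to\ell_2$ exist and disjoint paths $a_1\to\ell_2$, $a_2\to\ell_1$ do not. If $a_i=\ell_i$ for all $i$, condition (c) holds on every graph.

### 4.4 Checking the condition

A square sign matrix is *sign-nonsingular* if its determinant expansion has a nonzero term and all nonzero terms have the same sign. Robertson, Seymour and Thomas proved that this can be decided in polynomial time [18].

**Theorem 4.10.** For acyclic $\mathcal G$, the statements of Theorem 4.4 can be decided in time polynomial in $d$ and $m$. For general $\mathcal G$, deciding them is coNP-hard even when $m=2$.

*Proof.* Under (c), every full linkage is straight. Otherwise let $i$ be the smallest index moved by $\pi$, and put $s=\pi^{-1}(i)$ and $j=\pi^{-1}(s)$. The paths starting at $a_1,\dots,a_{i-1},a_s,a_j$ form an odd linkage satisfying (10). We may therefore compute one full linkage by maximum flow, and reject if none exists or if it is not straight.

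For $K\subsetneq\mathcal L$ and $i\notin K$, say that $(K,i)$ *passes* if there is no odd linkage from $S\cup\{j\}$ to $S\cup\{i\}$ with $S\supseteq K$ and $i,j\notin S$. Consider the sign pattern of
$$\begin{bmatrix}-A&-B'\\ B_\ell^T&\Delta\end{bmatrix}.\tag{19}$$
Here $B'$ is $B_a$ with column $i$ replaced by $\sum_{j\notin K}e_{a_j}$. The matrix $\Delta$ is diagonal, with zeros on $K\cup\{i\}$ and ones elsewhere.

In a nonzero term of the determinant, the border indices that do not use $\Delta$ form a set $S\cup\{i\}$ with $S\supseteq K$. Their cycles give a linkage from some $S\cup\{j\}$ to $S\cup\{i\}$, and every such linkage occurs. As $\mathcal G$ is acyclic, the unused network nodes contribute only positive diagonal entries. By the sign calculation in Lemma 4.2, the term has the sign of the linkage. The straight linkage supplies a positive term. So $(K,i)$ passes exactly when (19) is sign-nonsingular.

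Start with $K=\emptyset$ and repeatedly add an $i$ for which $(K,i)$ passes. If this exhausts $\mathcal L$, it gives the numbering in (c). Conversely, if such a numbering exists, its first element outside $K$ always passes, so the procedure cannot stop early. At most $m(m+1)/2$ tests are needed.

For hardness, recall that deciding whether a digraph has vertex-disjoint paths $s_1\to t_1$ and $s_2\to t_2$ is NP-complete [19]. Add four nodes $a_1,a_2,\ell_1,\ell_2$ and the edges
$$a_1\to\ell_1,\quad a_2\to\ell_2,\quad a_1\to s_1,\quad t_1\to\ell_2,\quad a_2\to s_2,\quad t_2\to\ell_1.$$
By Remark 4.9, condition (c) fails exactly when the two paths exist. ∎

## 5. Example

Consider a precursor $X_0$, intermediates $X_1,\dots,X_n$ and a product $X_{n+1}$, with a direct edge $X_0\to X_{n+1}$. An outer loop $o$ actuates the precursor and controls the product. Each intermediate has an inner loop that both actuates and controls it. The direct edge gives a straight linkage.

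In a linkage from $S\cup\{j\}$ to $S\cup\{i\}$, each inner loop in $S$ must use its path of length zero. An odd linkage therefore has $o\in S$ and distinct inner loops $i,j$. It contains disjoint paths from the precursor to the intermediate of $i$, and from the intermediate of $j$ to the product.

**Scenario 1: intermediates in series.** Add the edges $X_0\to X_1\to\dots\to X_{n+1}$. The two paths can be disjoint only when $j$ is downstream of $i$. Number the outer loop first, and then the inner loops from downstream to upstream. Such a $j$ precedes $i$, so (10) cannot hold. By Theorem 4.4, every compact family of admissible points has property P4, whatever $n$ and the gains.

**Scenario 2: intermediates in parallel.** Instead add the edges $X_0\to X_h\to X_{n+1}$ for $1\le h\le n$, with $n\ge2$. In any numbering, let $i$ be the first inner loop and $j$ another one. The two paths exist, and (10) holds with $S=\{o\}$. So arbitrarily infrequent changes of rates and set-points can make the integrated tracking error unbounded.

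Nevertheless, each admissible point has properties P1–P3. After scaling the columns, and listing the outer loop first,
$$G=\begin{bmatrix}\rho+g^Tf&g^T\\ f&I_n\end{bmatrix},\qquad \rho>0,\quad f,g>0.$$
This is a P-matrix. If $o\in J$, the row $o$ of $G^J$ is positive. If $o\notin J$, then
$$G^J=I-\frac{f_Jg_J^T}{\rho+g_J^Tf_J},\qquad g_J^TG^J=\frac{\rho}{\rho+g_J^Tf_J}\,g_J^T>0.$$
For large $\lambda_o$, a multiple of $\Theta^{-1}(\lambda_o,g^T)^T$ satisfies (7) at that point. This behavior differs from that of linear systems, for which every compact family of stable matrices has a stabilizing dwell time [20].

## 6. Conclusion

For stable unimolecular networks with individually output controllable loops, the sign patterns that tolerate sporadic admissible changes of rates and set-points are characterized by the parity of their linkages. These patterns also guarantee ergodicity and tracking at constant rates for every subset of the controllers. The acyclic ones can be recognized in polynomial time.

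Three questions remain open. The dwell time is obtained by compactness and is not explicit. The converse uses changes of set-points when one controlled species lies upstream of another, and a weaker condition might suffice there if the controllers never change. Finally, Scenario 2 shows that more patterns are ergodic if the rates stay constant, and this larger class is not characterized here.
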